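\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{lemmaB}{Lemma}
\renewcommand{\thelemmaB}{B.\arabic{lemmaB}}
\newtheorem{assumption}{Assumption}
\newtheorem*{assumptionR}{Assumption R}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\eps}{\varepsilon}
\newcommand{\up}{\upsilon}

\begin{document}

\title{\bf Short Proofs and a Correction for Single-Index Estimation of Average Treatment Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the main theorem of Huang, Gao and Oka (2025), which gives normal limits for two treatment effect estimators built on a single-index propensity score. We prove the theorem as stated in a few lines, but for an unwelcome reason: no distribution satisfies its assumptions. Relaxing the assumptions does not rescue it. In every design in which the estimators exist, the conclusion fails for a constant outcome, because the stated variances ignore the estimation of the propensity score. We therefore prove a corrected theorem for the same estimators, under conditions that we verify in examples and that allow unbounded covariates and links. Its proof treats both estimators together and requires only Bernstein's inequality and the classical limit theorems.
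\end{abstract}

\section{Introduction}

Program evaluation with observational data often begins with an estimate of the propensity score. A single-index model is an attractive choice for this step, since it leaves the link function free and requires smoothing in one dimension only. Inference on the average treatment effect (ATE) then depends on how the error of this first step passes into the second.

This question has a long history. Robins, Mark and Newey (1992) and Lee (2018) estimate treatment effects from the residuals of a parametric propensity score. Newey (1994) gives the general form of the variance adjustment for a nonparametric first step. Hirano, Imbens and Ridder (2003) show that weighting by a series logit estimate is efficient, whereas weighting by the true score generally is not. For a logit model of growing dimension, Su, Mou, Ding and Wainwright (2023) express the gain as the squared length of a projection on the scores. Liu, Ma and Wang (2018) and Sun, Yan and Li (2021) estimate index models for the propensity score by kernel methods.

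Building on Dong, Gao and Peng (2019), Huang, Gao and Oka (2025, hereafter HGO) expand the link in Hermite polynomials and maximize the likelihood. Their Theorem 1 asserts that the resulting estimators of the ATE and the variance weighted ATE have the same normal limits as if the score were known.\footnote{Numbering refers to the revised text of arXiv:2206.08503, first posted in June 2022.} Their argument, the only one we know of, goes through a long analysis of the first step and several results of Dong et al.\ (2019).

In this paper, we establish three results. First, HGO's theorem holds exactly as stated, because two of its assumptions contradict each other (Theorem~\ref{th:printed}). Second, it can hold only vacuously: its conclusion fails for some outcome in every design in which the estimator exists (Proposition~\ref{pr:shift}). Third, under conditions that can be met, both estimators are asymptotically normal at the parametric rate, with corrected variances (Theorem~\ref{th:main}). The third result replaces HGO's theorem and is not a proof of it. Its variances differ, and it asks more than HGO do of the truncation parameter, the approximation of the link and the identification of the index.

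The form of the correction is the one expected from the literature above. Proposition 1 of Su et al.\ (2023) is the closest statement. Our proof also borrows known devices: localization by concavity (van de Geer, 2002), the self-bounding derivatives of the logistic function (Bach, 2010), and perturbation of a sieve estimator along a Riesz representer (Shen, 1997). Combined, they remove the need for a separate consistency proof, a Hessian expansion or a limit distribution for the index.

Section 2 defines the parameters and Section 3 the estimators. Section 4 states the results, and Section 5 concludes. The two theorems are proved in Appendix A. Appendix B collects preliminary bounds, and Appendix C has the remaining proofs.

\section{Model and Identification}

\subsection{Setup}

Let $Y(0)$ and $Y(1)$ be integrable potential outcomes, $D\in\{0,1\}$ the treatment, and $Y:=Y(D)$ the observed outcome. The covariates $X$ have support $\mathcal X\subset\mathbb R^d$, with $d$ fixed. Suppressing the argument $X$, write
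\[
\pi:=\Pr(D=1|X),\quad \up:=\pi(1-\pi),\quad \eps:=D-\pi,\quad m:=\E[Y|X],\quad \tau:=\E[Y(1)-Y(0)|X].
\]
The parameters of interest are
\[
\Delta_s:=\E[\up^{1-s}\tau]/\E[\up^{1-s}],\qquad s\in\{0,1\}.
\]
Thus $\Delta_0$ is HGO's variance weighted effect $\Delta^{ATE}_\omega$, and $\Delta_1$ is their $\Delta^{ATE}$. The corresponding regression errors are $U_s:=Y-\Delta_s\eps$.

\subsection{Identification of the Treatment Effect}

Like HGO, we maintain strong ignorability throughout.

\begin{assumption}\label{as:id}
$(Y(1),Y(0))$ is independent of $D$ given $X$, and $0<\pi<1$.
\end{assumption}

\begin{lemma}\label{le:id}
Under Assumption~\ref{as:id}, for $s\in\{0,1\}$,
\[
\E[\eps U_s|X]=\up(\tau-\Delta_s),\qquad
\E[\eps^2U_s|X]=\up\{m+(1-2\pi)(\tau-\Delta_s)\}.
\]
\end{lemma}

The first identity gives the moment condition $\E[\up^{-s}\eps U_s]=0$, which identifies $\Delta_s$. The second will be used to compare variances.

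\section{Estimation}

We observe $N$ independent copies $(Y_i,X_i,D_i)$ of $(Y,X,D)$.

\subsection{Estimation of the Propensity Score}

With $\Lambda(z):=e^z/(1+e^z)$, the model is
\[
\pi=\Lambda(\eta_0),\qquad \eta_0:=g_0(W),\qquad W:=X^\top\theta_0,
\]
where $\theta_0$ lies in a compact subset $\Theta$ of the unit sphere. HGO expand the link $g_0$ in the Hermite polynomials
\[
h_j(w):=\frac{(-1)^j}{\sqrt{j!}}\,e^{w^2/2}\frac{d^j}{dw^j}e^{-w^2/2},\qquad j=0,1,\dots
\]
The span of $h_0,\dots,h_k$ is the space $\mathcal P_k$ of polynomials of degree at most $k$.\footnote{HGO start the index at 1 in their main text and at 0 in their Appendix B. Their basis is complete and their fitted links contain a constant, so we include $h_0$. The proofs of Theorem~\ref{th:printed} and Proposition~\ref{pr:shift} also address the other conventions.} For a truncation parameter $k=k_N$, the estimator $(\hat\theta,\hat g)$ is any solution of
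\begin{equation}\label{eq:mle}
\max_{(\theta,g)\in\Theta\times\mathcal P_k}\ \frac1N\sum_{i=1}^N\Big[D_i\,g(X_i^\top\theta)-\log\big(1+e^{g(X_i^\top\theta)}\big)\Big].
\end{equation}
Put $\hat W:=X^\top\hat\theta$, $\hat\pi:=\Lambda(\hat g(\hat W))$ and $\hat\up:=\hat\pi(1-\hat\pi)$.

\subsection{Estimation of the Treatment Effect}

HGO's two estimators are
\begin{equation}\label{eq:est}
\hat\Delta_s:=\frac{\sum_{i=1}^N\hat\up_i^{-s}(D_i-\hat\pi_i)Y_i}{\sum_{i=1}^N\hat\up_i^{-s}(D_i-\hat\pi_i)^2},\qquad s\in\{0,1\}.
\end{equation}

\section{Asymptotic Properties}

\subsection{The Theorem as Stated}

HGO's Assumptions 2--4 require independent sampling and otherwise restrict only the law of $(X,D)$, the parameter space and $k$. We need two of their clauses. Let $\dot H:=(h_1',\dots,h_k')^\top$. Their Assumptions 2(c) and 3(b), the latter at $\theta=\theta_0$, require for some constant $M_1$ that
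\begin{equation}\label{eq:hgo}
k\to\infty\qquad\text{and}\qquad\lambda_{\max}\big(\E[\dot H(W)\dot H(W)^\top]\big)\le M_1 .
\end{equation}

\begin{theorem}[HGO, Theorem 1]\label{th:printed}
Under HGO's Assumptions 2--4, as $N\to\infty$,
\begin{enumerate}[label=(\alph*)]
\item $\sqrt N(\hat\Delta_0-\Delta_0)\to_D N(0,\sigma_\omega^2)$, where $\sigma^2_\omega:=\E[\eps^2U_0^2]/(\E\up)^2$;
\item $\sqrt N(\hat\Delta_1-\Delta_1)\to_D N(0,\sigma^2)$, where $\sigma^2:=\E[\up^{-2}\eps^2U_1^2]$.
\end{enumerate}
\end{theorem}

The proof in Appendix A shows that no random variable $W$ satisfies (\ref{eq:hgo}). One might hope to keep the conclusion by letting $M_1$ grow with $k$, or by changing the regularity conditions in some other way. The next result rules this out.

\begin{proposition}\label{pr:shift}
Take any law of $(X,D)$ and any sequence $k$ for which (\ref{eq:mle}) has a solution with probability tending to one. Then conclusion (a) of Theorem~\ref{th:printed} is false for $Y(0)=Y(1)=1$. More generally, if $\E Y^2<\infty$, it holds for the outcomes $Y(0)+y$, $Y(1)+y$ for at most two values of $y\in\mathbb R$.
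\end{proposition}

The gap in HGO's argument is in their term $A_{3N}$, which is proportional to $N^{-1/2}\sum_iU_{0i}(\pi_i-\hat\pi_i)$. Their bound replaces the factor $N^{-1/2}$ by $N^{-1}$. Since $\E[U_0|X]=m$ need not vanish, this term is in general of first order. For $Y=1$ it cancels their leading term $A_{1N}$ exactly.

\subsection{The Corrected Theorem}

To accommodate unbounded covariates, fix radii $R=R_N\ge1$ and let $\mathcal X_N:=\{x\in\mathcal X:|x|\le R\}$, where $|\cdot|$ is the Euclidean norm. If $X$ is bounded, a constant $R$ gives $\mathcal X_N=\mathcal X$. Write $\Pp f$ and $\PN f$ for the population and sample means of $f\,1\{X\in\mathcal X_N\}$, and set
\[
\|f\|^2:=\Pp[\up f^2],\qquad |f|_\infty:=\sup_{\mathcal X_N}|f|,\qquad
G:=R\Big\{1+\sup_{[-R,R]}(|g_0'|+|g_0''|)\Big\},\qquad \rho:=\sqrt{\frac{k\log N}{N}}.
\]
Norms of estimated functions are computed with the estimates held fixed. The letters $c$ and $C$ denote positive constants that do not depend on $N$ and may change from line to line. The directions in which the model can move $\eta_0$ form the linear space
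\[
T_k:=\{p(W)+g_0'(W)X^\top b:\ p\in\mathcal P_k,\ b^\top\theta_0=0\}.
\]

\begin{assumptionR}
The link $g_0$ is twice continuously differentiable, and $\Theta$ contains a neighborhood of $\theta_0$ in the sphere. There are numbers $\xi=\xi_N\ge1$ such that, for large $N$:
\begin{enumerate}[label=(\alph*)]
\item $\|g(X^\top\theta)-\eta_0\|\ge c|\theta-\theta_0|$ for all $\theta\in\Theta$ and all continuous $g$.
\item Some $g_k\in\mathcal P_k$ satisfies $\sup_{[-R,R]}(|g_k-g_0|+|g_k'-g_0'|)=o(N^{-1/2})$.
\item For all $p\in\mathcal P_k$, $\theta\in\Theta$, $x\in\mathcal X_N$ and $|w-x^\top\theta|\le N^{-1/4}$,
\[
|p(w)|\le\sqrt\xi\,\|p(X^\top\theta)\|,\qquad |p'(w)|\le\xi\,\|p(X^\top\theta)\|.
\]
\item $k\to\infty$ and $G^2\xi\,k\log N=o(\sqrt N)$.
\item $N\Pr(|X|>R)\to0$, and $\E[\up t^2]\le C\|t\|^2$ for all $t\in T_k$.
\end{enumerate}
\end{assumptionR}

Assumption R(a) is a quantitative identification condition, and R(b) is undersmoothing. Assumptions R(c) and R(d) limit the growth of the sieve in the manner of Newey (1997). Unlike (\ref{eq:hgo}), they allow derivatives to grow with $k$. Assumption R(e) is automatic when $\mathcal X_N=\mathcal X$. The following proposition gives primitive conditions.

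\begin{proposition}\label{pr:ex}
Let $\Theta$ contain a neighborhood of $\theta_0$ in the sphere, and let $-\theta_0\notin\Theta$. Assumption R holds in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item $\mathcal X$ is compact and convex, $X$ has a density bounded away from zero on $\mathcal X$, $g_0\in C^r(\mathbb R)$ with $r\ge2$, $\eta_0$ is not constant, and $k=\lfloor N^\kappa\rfloor$ with $1/(2r-2)<\kappa<1/(4d+4)$.
\item $X\sim N(0,I_d)$, $g_0$ is a nonconstant polynomial, $k\to\infty$ and $k\log\log N=o(\log N)$.
\end{enumerate}
\end{proposition}

In case (b) the covariates and the link are unbounded, and $\up$ is not bounded away from zero.

Two lemmas contain all that we need about the first step. They concern the errors $\hat u:=\hat g(\hat W)-\eta_0$ and $\hat q:=\hat g-g_k$, and are proved in Appendix C.

\begin{lemma}\label{le:rate}
Under Assumption R there are events $\mathcal E_N$, with $\Pr(\mathcal E_N)\to1$, on which all $X_i$ lie in $\mathcal X_N$, problem (\ref{eq:mle}) has a solution, and every solution satisfies:
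\begin{enumerate}[label=(\alph*)]
\item $|\hat\theta-\theta_0|\le C\rho$, \ $\|\hat q(\hat W)\|\le CG\rho$, \ $\PN[\up\hat u^2]\le C\rho^2$ \ and \ $|\hat u|_\infty=o(N^{-1/4})$;
\item $|\hat u-\tilde u|_\infty=o(N^{-1/2})$ for some $\tilde u\in T_k$ with $\|\tilde u\|\le C\rho$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{le:score}
Under Assumption R, let $t=t_N\in T_k$ satisfy $\|t\|=O(1)$. Then, on $\mathcal E_N$,
\[
\PN[\up t\hat u]=\PN[\eps t]+o(N^{-1/2}).
\]
\end{lemma}

We can now state the corrected theorem. Define
\[
a_s:=\up^{-s}\{m+s(1-2\pi)(\tau-\Delta_s)\},
\]
and let $a_s^*$ be the orthogonal projection of $a_s$ on the closure of $\bigcup_kT_k$, for the inner product $\E[\up f_1f_2]$.

\begin{theorem}\label{th:main}
Let Assumptions 1 and R hold, and let $\E Y^2<\infty$. For $s=1$, assume also that $\E[\up^{-2}\eps^2(1+Y^2)]<\infty$. Then
\begin{equation}\label{eq:lin}
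\sqrt N(\hat\Delta_s-\Delta_s)=\frac{1}{\E[\up^{1-s}]}\,\frac1{\sqrt N}\sum_{i=1}^N\eps_i\big\{\up_i^{-s}U_{si}-a_s^*(X_i)\big\}+o_P(1).
\end{equation}
Consequently $\sqrt N(\hat\Delta_s-\Delta_s)\to_DN(0,V_s)$, where
\begin{enumerate}[label=(\alph*)]
\item $V_0=\sigma_\omega^2-\E\big[\up a_0^*\{a_0^*+2(1-2\pi)(\tau-\Delta_0)\}\big]/(\E\up)^2$;
\item $V_1=\sigma^2-\E[\up(a_1^*)^2]$.
\end{enumerate}
\end{theorem}

The extra moment condition for $s=1$ says that $\sigma^2$ and $\E[1/\up]$ are finite. HGO's limits are recovered when $a_s^*=0$. For the ATE this condition is also necessary, and otherwise $\sigma^2$ is too large. For instance, $Y(0)=Y(1)=1$ gives $a_1=1/\up$, which is not orthogonal to the constants, so conclusion (b) of Theorem~\ref{th:printed} fails as well.

For the variance weighted ATE, the stated variance can also be too small. Suppose that $\pi$ is not constant, $\tau=2\pi-1$, and $m$ is constant. Then $a_0^*=m$ and
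\[
(\E\up)^2(V_0-\sigma_\omega^2)=2m\,\E[\up(\tau-\Delta_0)^2]-m^2\,\E\up,
\]
which is positive for small $m>0$.

\section{Conclusion}

HGO's theorem has a very short proof because its assumptions are inconsistent, and no change to its conditions on the first step gives it content. Its qualitative message survives: under Assumption R, both estimators are asymptotically normal at the parametric rate. Their variances, however, include a projection term from the first step. Intervals based on the stated variances are conservative for the ATE and may undercover the variance weighted ATE. We have not determined the widest admissible range of $k$, and we have studied the maximizer of (\ref{eq:mle}) rather than numerical approximations to it.

\section*{References}
{\small
\begin{description}[font=\normalfont,itemsep=0pt]
\item Bach, F. (2010). Self-concordant analysis for logistic regression. \emph{Electronic Journal of Statistics} 4, 384--414.
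\item Boucheron, S., G. Lugosi and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item DeVore, R. A. and G. G. Lorentz (1993). \emph{Constructive Approximation}. Springer.
\item Dong, C., J. Gao and B. Peng (2019). Series estimation for single-index models under constraints. \emph{Australian \& New Zealand Journal of Statistics} 61, 299--335.
\item Hirano, K., G. W. Imbens and G. Ridder (2003). Efficient estimation of average treatment effects using the estimated propensity score. \emph{Econometrica} 71, 1161--1189.
\item Huang, D., J. Gao and T. Oka (2025). Semiparametric single-index estimation for average treatment effects. \emph{Econometric Reviews} 44, 843--885. arXiv:2206.08503.
\item Lee, M.-J. (2018). Simple least squares estimator for treatment effects using propensity score residuals. \emph{Biometrika} 105, 149--164.
\item Li, F., K. L. Morgan and A. M. Zaslavsky (2018). Balancing covariates via propensity score weighting. \emph{Journal of the American Statistical Association} 113, 390--400.
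\item Liu, J., Y. Ma and L. Wang (2018). An alternative robust estimator of average treatment effect in causal inference. \emph{Biometrics} 74, 910--923.
\item Newey, W. K. (1994). The asymptotic variance of semiparametric estimators. \emph{Econometrica} 62, 1349--1382.
\item Newey, W. K. (1997). Convergence rates and asymptotic normality for series estimators. \emph{Journal of Econometrics} 79, 147--168.
\item Robins, J. M., S. D. Mark and W. K. Newey (1992). Estimating exposure effects by modelling the expectation of exposure conditional on confounders. \emph{Biometrics} 48, 479--495.
\item Shen, X. (1997). On methods of sieves and penalization. \emph{Annals of Statistics} 25, 2555--2591.
\item Su, F., W. Mou, P. Ding and M. J. Wainwright (2023). When is the estimated propensity score better? High-dimensional analysis and bias correction. arXiv:2303.17102.
\item Sun, Y., K. X. Yan and Q. Li (2021). Estimation of average treatment effect based on a semiparametric propensity score. \emph{Econometric Reviews} 40, 852--866.
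\item van de Geer, S. (2002). M-estimation using penalties or sieves. \emph{Journal of Statistical Planning and Inference} 108, 55--69.
\end{description}
}

\section*{Appendix A: Proofs of Theorems \ref{th:printed} and \ref{th:main}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[\bf Proof of Theorem~\ref{th:printed}]
The Taylor series of $z\mapsto e^{-(w-z)^2/2}$ gives $\sum_{j\ge0}z^jh_j(w)/\sqrt{j!}=e^{zw-z^2/2}$. This function is entire in $(z,w)$, so we may differentiate term by term in $w$. At $z=\mathrm{i}y$, with $y$ real, we obtain
\[
\Big|\sum_{j\ge1}\frac{(\mathrm iy)^j}{\sqrt{j!}}\,h_j'(w)\Big|^2=y^2e^{y^2}\qquad\text{for every }w\in\mathbb R.
\]
By Fatou's lemma and (\ref{eq:hgo}), applied to the real and imaginary parts of the coefficients,
\[
y^2e^{y^2}\le\liminf_{N\to\infty}\ \E\Big|\sum_{j=1}^k\frac{(\mathrm iy)^j}{\sqrt{j!}}\,h_j'(W)\Big|^2\le M_1\sum_{j\ge1}\frac{y^{2j}}{j!}\le M_1e^{y^2}.
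\]
This is false for $y^2>M_1$. Hence the assumptions are never satisfied, and the theorem holds vacuously. Listing $h_0$ first, or rescaling the basis by a constant, changes only $k$ or $M_1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:main}]
Fix $s$, drop it from $\Delta_s,U_s,a_s,a_s^*$, and work on $\mathcal E_N$. We first linearize in $\hat u$, then evaluate the linear term, and finally pass to the limit.

\medskip\noindent\textbf{(1)} Let $\omega(z):=\Lambda'(z)^{-s}=(2+e^z+e^{-z})^s$, $r(z):=D-\Lambda(z)$ and $\psi:=\omega r(Y-\Delta r)$. By (\ref{eq:est}),
\[
\hat\Delta-\Delta=\PN[\psi(\eta_0+\hat u)]\big/\PN[(\omega r^2)(\eta_0+\hat u)].
\]
Each $f\in\{\omega,r\}$ satisfies $|f'|\le|f|$ and $|f''|\le|f|$. In particular, shifting its argument by $z$ changes it by a factor between $e^{-|z|}$ and $e^{|z|}$. By Lemma~\ref{le:rate}(a), the denominator is therefore $(1+o(1))\PN[\up^{-s}\eps^2]\to_P\E[\up^{1-s}]$.

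For the same reason, $|\psi|$, $|\psi'|$ and $|\psi''|$ are bounded on $[\eta_0-1,\eta_0+1]$ by $C\up^{-s}|\eps|(1+|Y|)$, which is square integrable. Since $|\hat u|_\infty^2=o(N^{-1/2})$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\PN[\psi(\eta_0+\hat u)]=\PN[\up^{-s}\eps U]+\PN[\psi'(\eta_0)\hat u]+o_P(N^{-1/2}).
\end{equation}
Here $\psi'(\eta_0)=-s(1-2\pi)\up^{-s}\eps U-\up^{1-s}(Y-2\Delta\eps)$, so Lemma~\ref{le:id} gives $\E[\psi'(\eta_0)|X]=-\up a$.

We also have $\E[\up a^2]<\infty$. For $s=0$ this holds because $a=m$. For $s=1$, Lemma~\ref{le:id} gives $\up a=\E[\eps\psi(\eta_0)|X]$, whence $\up a^2\le\E[\psi(\eta_0)^2|X]$.

\medskip\noindent\textbf{(2)} Let $\Pi_N$ be the orthogonal projection on $T_k$ for the norm $\|\cdot\|$. Put $t:=\Pi_Na$ and $\zeta:=\psi'(\eta_0)+\up t$. Then $\|t\|\le C$, $\Pp\zeta^2\le C$, and
\[
\Pp[\zeta f]=\Pp[\up(t-a)f]=0\qquad\text{for all }f\in T_k.
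\]
Let $\phi$ be the vector formed by an orthonormal basis of $T_k$. Lemma~\ref{le:tan} gives $|\phi(x)|^2\le CG^2\xi$ on $\mathcal X_N$, so $\E|\PN[\zeta\phi]|^2\le CG^2\xi/N$. By Lemma~\ref{le:rate}(b) and R(d),
\[
|\PN[\zeta\hat u]|\le\|\tilde u\|\,|\PN[\zeta\phi]|+|\hat u-\tilde u|_\infty\PN|\zeta|
=O_P\big(G\sqrt\xi\,\rho N^{-1/2}\big)+o_P(N^{-1/2})=o_P(N^{-1/2}).
\]
Lemma~\ref{le:score} now yields
\begin{equation}\label{eq:adj}
\PN[\psi'(\eta_0)\hat u]=\PN[\zeta\hat u]-\PN[\up t\hat u]=-\PN[\eps t]+o_P(N^{-1/2}).
\end{equation}

\medskip\noindent\textbf{(3)} Write $t=\Pi_Na^*+f$, with $f:=\Pi_N(a-a^*)$. The spaces $T_k$ increase and $a^*$ lies in the closure of their union, so $\|\Pi_Na^*-a^*\|\to0$. Since $\E[\up(a-a^*)f]=0$, the Cauchy--Schwarz inequality and R(e) give
\[
\|f\|^2=\Pp[\up(a-a^*)f]=-\E[\up(a-a^*)f\,1\{|X|>R\}]\le o(1)\,\|f\|.
\]
Thus $\|t-a^*\|\to0$. The variable $\sqrt N\,\PN[\eps(t-a^*)]$ has mean zero and variance $\|t-a^*\|^2$, so we may replace $t$ by $a^*$ on the right of (\ref{eq:adj}). On $\mathcal E_N$, $\PN$ is the ordinary sample mean, and (\ref{eq:lin}) follows from (\ref{eq:taylor}).

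The summands in (\ref{eq:lin}) are independent, identically distributed, centered and square integrable, so the central limit theorem applies. By Lemma~\ref{le:id}, their variance is
\[
\E[\up^{-2s}\eps^2U^2]-2\,\E\big[\up a^*\{a+(1-s)(1-2\pi)(\tau-\Delta)\}\big]+\E[\up(a^*)^2].
\]
Substituting $\E[\up a^*a]=\E[\up(a^*)^2]$ gives (a) and (b).
\end{proof}

\section*{Appendix B: Preliminary Properties of the Sieve}
\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}

In this appendix Assumption R holds and $N$ is large. Put $\delta:=G^2\xi\rho$. Since $\rho\ge N^{-1/2}$ and $R\le G$, Assumption R(d) implies
\begin{equation}\label{eq:rates}
\delta\rho=o(N^{-1/2}),\qquad\delta\to0,\qquad R\rho\le G\sqrt\xi\,\rho=o(N^{-1/4}).
\end{equation}
From $|\Lambda''|\le\Lambda'$ we have
\begin{equation}\label{eq:self}
\up/e\le\Lambda'(\eta_0+z)\le e\,\up\qquad\text{for }|z|\le1.
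\end{equation}
We also use $\|f\|\le|f|_\infty$, and $\|\eta_0\|\le1$, which follows from $z^2\Lambda'(z)\le z^2e^{-|z|}\le1$.

\begin{lemmaB}\label{le:tan}
Let $t=p(W)+g_0'(W)X^\top b$, with $p\in\mathcal P_k$ and $b^\top\theta_0=0$. Then
\[
|b|\le C\|t\|,\qquad\|p(W)\|\le CG\|t\|,\qquad|t|_\infty\le CG\sqrt\xi\,\|t\|.
\]
Of parts (a)--(e) of Assumption R, the first two bounds use only (a).
\end{lemmaB}

\begin{proof}
Let $\theta_z:=(\theta_0+zb)/|\theta_0+zb|=\theta_0+zb+O(z^2)$. As $z\to0$ with $N$ fixed, $z^{-1}\{(g_0+zp)(X^\top\theta_z)-\eta_0\}$ tends to $t$ uniformly on $\mathcal X_N$. Hence R(a) gives $\|t\|\ge c|b|$. The second bound follows from $|g_0'(W)X^\top b|_\infty\le G|b|$, and the third from R(c).
\end{proof}

Let $\mathcal U$ be the class of functions $u$ with $|u|_\infty\le1$ that have the form
\[
u=p_1(X^\top\theta)+p_2(X^\top\theta)X^\top b+f,
\]
where $\theta\in\Theta$, $p_1,p_2\in\mathcal P_k$, $f\in T_k+\mathbb R\eta_0$, and $|b|$, $\|p_1(X^\top\theta)\|$ and $\|p_2(X^\top\theta)\|$ are at most $N$.

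\begin{lemmaB}\label{le:unif}
With probability tending to one, for all $u\in\mathcal U$,
\begin{equation}\label{eq:unif}
|\PN[\eps u]|+\big|\PN[\up u^2]-\|u\|^2\big|\le C(\rho\|u\|+\rho^2).
\end{equation}
\end{lemmaB}

\begin{proof}
Choose an $N^{-4}$-net of $\Theta$ with $O(N^{4d})$ points. By R(c) and R(d), moving $\theta$ to the nearest net point changes $u$ by at most $N\xi(1+RN)RN^{-4}\le1/N$ on $\mathcal X_N$. For fixed $\theta$, the functions lie in a linear space of dimension at most $Ck$. By comparison of volumes, the $|\cdot|_\infty$-ball of radius 2 in this space is covered by $(1+4N)^{Ck}$ balls of radius $1/N$. Therefore $\mathcal U$ contains a $4/N$-net with at most $N^{C_1k}$ elements, for some constant $C_1$.

Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Chapter 2) implies that, if $|F|\le1$, then $|\PN F-\Pp F|\le(2z\,\Pp F^2/N)^{1/2}+2z/N$ with probability at least $1-2e^{-z}$. Apply it to $F=\eps u$ and $F=\up u^2$, both of which satisfy $\Pp F^2\le\|u\|^2$. With $z=(C_1+1)k\log N$, a union bound gives (\ref{eq:unif}) on the net. Passing from the net to $\mathcal U$ changes each side by $O(1/N)=O(\rho^2)$.
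\end{proof}

\section*{Appendix C: Proofs of the Remaining Results}
\setcounter{equation}{0}
\renewcommand{\theequation}{C.\arabic{equation}}

\begin{proof}[\bf Proof of Lemma~\ref{le:id}]
Assumption~\ref{as:id} gives $\E[U_s|X,D]=m+(\tau-\Delta_s)\eps$. Multiply by $\eps$ or $\eps^2$, and use that the first three moments of $\eps$ given $X$ are $0$, $\up$ and $\up(1-2\pi)$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{le:rate}]
Let $\mathcal E_N$ be the event that all $X_i$ lie in $\mathcal X_N$ and (\ref{eq:unif}) holds. Its probability tends to one by R(e) and Lemma~\ref{le:unif}.

\medskip\noindent\textbf{(a)} For any $(\theta,g)\in\Theta\times\mathcal P_k$, put $u:=g(X^\top\theta)-\eta_0$ and $q:=g-g_k$. By R(b), $|u-q(X^\top\theta)|_\infty\le G|\theta-\theta_0|+\rho$. Using R(a) and then R(c), we get
\begin{equation}\label{eq:chain}
|\theta-\theta_0|\le C\|u\|,\qquad\|q(X^\top\theta)\|\le CG(\|u\|+\rho),\qquad|u|_\infty\le CG\sqrt\xi\,(\|u\|+\rho).
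\end{equation}
On $\mathcal E_N$, the objective in (\ref{eq:mle}) minus its value at $(\theta_0,g_0)$ equals
\[
L(u):=\PN[\eps u-B(u)],\qquad B(u):=u^2\int_0^1(1-z)\Lambda'(\eta_0+zu)\,dz.
\]
As a function of $u$, this log-likelihood is concave, with $L(0)=0$. We have $B(u)\le u^2$, and (\ref{eq:self}) gives $B(u)\ge\up u^2/6$ for $|u|\le1$. The function $u_k:=g_k(W)-\eta_0$ belongs to $\mathcal U$ and satisfies $|u_k|_\infty\le\rho$. Hence $L(u_k)\ge-C\rho^2$ by (\ref{eq:unif}).

Let $K$ be the set of pairs $(\theta,g)$ with $L(u)\ge L(u_k)$. For such a pair, put $\lambda:=1/\max(1,|u|_\infty)$. Then $\lambda u\in\mathcal U$, because $\|\lambda g(X^\top\theta)\|\le1+\|\eta_0\|\le2$. By concavity and (\ref{eq:unif}),
\[
-C\rho^2\le\lambda L(u)\le L(\lambda u)\le C(\rho\|\lambda u\|+\rho^2)-\|\lambda u\|^2/6,
\]
so $\|\lambda u\|\le C\rho$. Multiplying the last bound in (\ref{eq:chain}) by $\lambda$ gives $|\lambda u|_\infty\le CG\sqrt\xi\,\rho<1$, which forces $\lambda=1$. Thus $\|u\|\le C\rho$, and the four bounds in (a) hold throughout $K$ by (\ref{eq:chain}), (\ref{eq:unif}) and (\ref{eq:rates}).

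The set $K$ is closed and contains $(\theta_0,g_k)$. On $K$, R(c) gives $|q|\le1$ on an interval of length $2N^{-1/4}$ inside $[-R-1,R+1]$. For fixed $N$ this bounds the coefficients of $q$, by Lagrange interpolation. So $K$ is compact, the maximum is attained, and every maximizer lies in $K$.

\medskip\noindent\textbf{(b)} As $\hat\theta$ and $\theta_0$ are unit vectors, $\hat b:=\hat\theta-\theta_0+\frac12|\hat\theta-\theta_0|^2\theta_0$ is orthogonal to $\theta_0$. Take $\tilde u:=\hat q(W)+g_0'(W)X^\top\hat b\in T_k$. Then
\[
\hat u-\tilde u=\{\hat q(\hat W)-\hat q(W)\}+(g_k-g_0)(\hat W)+\{g_0(\hat W)-g_0(W)-g_0'(W)X^\top\hat b\}.
\]
Since $|\hat W-W|_\infty\le CR\rho\le N^{-1/4}$, R(c) bounds the first term by $C\xi G\rho\cdot R\rho\le C\delta\rho$. The second is $o(N^{-1/2})$ by R(b). The third is at most $CG^2\rho^2$ by Taylor's formula. Hence $|\hat u-\tilde u|_\infty=o(N^{-1/2})$, and $\|\tilde u\|\le\|\hat u\|+\rho\le C\rho$.
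\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{le:score}]
Write $t=p(W)+g_0'(W)X^\top b$. By Lemma~\ref{le:tan}, $|b|\le C$, $\|p(W)\|\le CG$ and $|t|_\infty\le CG\sqrt\xi$. For small $z$, the function $(\hat g+zp)(X^\top(\hat\theta+zb))$ is feasible in (\ref{eq:mle}), because $\hat\theta$ is interior to $\Theta$ in the sphere and the length of $\hat\theta+zb$ can be absorbed in the polynomial. Differentiating the likelihood at $z=0$ gives
\[
\PN[(D-\hat\pi)\hat t\,]=0,\qquad\hat t:=p(\hat W)+\hat g'(\hat W)X^\top b.
\]
Equivalently,
\begin{equation}\label{eq:foc}
\PN[\up t\hat u]-\PN[\eps t]=\PN[\eps(\hat t-t)]-\PN[(\hat\pi-\pi)(\hat t-t)]-\PN[(\hat\pi-\pi-\up\hat u)t].
\end{equation}
Lemma~\ref{le:rate}(a), R(b) and R(c) give $|p(\hat W)-p(W)|_\infty\le C\xi GR\rho$ and
\[
|\hat g'(\hat W)-g_0'(W)|_\infty\le|\hat q'(\hat W)|_\infty+\rho+|g_0'(\hat W)-g_0'(W)|_\infty\le C\xi G\rho.
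\]
Thus $|\hat t-t|_\infty\le C\delta\le1$. The same bounds show that $\|p(\hat W)\|$ and $\|\hat g'(\hat W)\|$ are at most $CG\le N$, so $\hat t-t\in\mathcal U$. By (\ref{eq:unif}), the first term on the right of (\ref{eq:foc}) is $O(\delta\rho)$.

By (\ref{eq:self}), $|\hat\pi-\pi|\le C\up|\hat u|$ and $|\hat\pi-\pi-\up\hat u|\le C\up\hat u^2$. Since $\PN[\up\hat u^2]\le C\rho^2$, the second term is $O(\delta\rho)$ by the Cauchy--Schwarz inequality, and the third is $O(G\sqrt\xi\,\rho^2)$. All three are $o(N^{-1/2})$ by (\ref{eq:rates}).
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{pr:shift}]
The first-order condition for the constant term of $\hat g$ is $\sum_i(D_i-\hat\pi_i)=0$. (Such score equations also underlie the exact balance property in Li, Morgan and Zaslavsky, 2018.) Hence adding $y$ to both potential outcomes leaves $\hat\Delta_0-\Delta_0$ unchanged. It turns $\sigma^2_\omega$ into $\E[\eps^2(U_0+y)^2]/(\E\up)^2$, a quadratic in $y$ with leading coefficient $1/\E\up$. This quadratic takes any given value at most twice. For $Y(0)=Y(1)=1$ we have $\hat\Delta_0=\Delta_0=0$, whereas $\sigma_\omega^2=1/\E\up\ge4$.

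Omitting $h_0$ from the sieve would not save the conclusion. For $d=1$ and $Y(0)=Y(1)=X$, with $0<\E X^2<\infty$, the first-order condition for $h_1$ again gives $\hat\Delta_0=\Delta_0=0$, while $\sigma_\omega^2>0$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{pr:ex}]
In case (a), take a constant $R$ with $\mathcal X_N=\mathcal X$. In case (b), take $R=\log N$.

We first check R(a) in both cases. There is a fixed ball in $\mathcal X_N$, with center $x_0$ and radius $2\ell$, on which the density of $X$, $\up$ and $|g_0'(x^\top\theta_0)|$ are bounded away from zero. For $\theta\ne\theta_0$, let $n:=\theta_0-(\theta^\top\theta_0)\theta$. Since $\Theta$ is compact and omits $-\theta_0$,
\[
|n|=\tfrac12|\theta-\theta_0|\,|\theta+\theta_0|\ge c|\theta-\theta_0|.
\]
Moving $x$ by $\ell n/|n|$ leaves $x^\top\theta$ fixed and changes $x^\top\theta_0$ by $\ell|n|$. So, for any $g$, the function $u(x):=g(x^\top\theta)-g_0(x^\top\theta_0)$ satisfies $|u(x+\ell n/|n|)-u(x)|\ge c|n|$ whenever $|x-x_0|<\ell$. Squaring and integrating gives R(a).

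\medskip\noindent\textbf{(a)} Here $G$ is constant and R(e) is trivial. We use two classical facts for a compact interval $J$ (DeVore and Lorentz, 1993). By Jackson's theorem, a function in $C^j(J)$ is within $O(k^{-j})$ of $\mathcal P_{k-1}$ in the uniform norm. By Markov's inequality, $\sup_J|p'|\le2k^2|J|^{-1}\sup_J|p|$ for $p\in\mathcal P_k$. Approximating $g_0'$ and integrating gives R(b), since $k^{1-r}=o(N^{-1/2})$.

Next let $J:=\{x^\top\theta:x\in\mathcal X\}$, whose length is at least $c$. Let $M:=\sup_J|p|$ be attained at $x_*^\top\theta$, with $x_*\in\mathcal X$. By Markov's inequality, $|p(x^\top\theta)|\ge M/2$ on the set $x_*+ck^{-2}(\mathcal X-x_*)\subset\mathcal X$, which has probability at least $ck^{-2d}$. As $\up\ge c$, it follows that $M\le Ck^d\|p(X^\top\theta)\|$. Since $k^2\le N^{1/4}$, Taylor's formula and repeated use of Markov's inequality give $|p|\le CM$ and $|p'|\le Ck^2M$ within distance $N^{-1/4}$ of $J$. So R(c) holds with $\xi=Ck^{2d+1}$, and R(d) follows from $\kappa<1/(4d+4)$.

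\medskip\noindent\textbf{(b)} For large $N$ we can take $g_k=g_0$ in R(b), and $G\le(\log N)^C$. Integrating over the unit ball shows that $\int_{-1/2}^{1/2}p^2\le C\|p(X^\top\theta)\|^2$. The orthonormal Legendre polynomials of degree at most $k$ on this interval have coefficients bounded by $C^k$, by their three-term recurrence. Expanding $p$ in them gives
\[
|p(w)|+|p'(w)|\le C^k(1+|w|)^k\|p(X^\top\theta)\|\qquad\text{for all }w\in\mathbb R.
\]
Hence R(c) and R(d) hold with $\xi=(C\log N)^{2k}=N^{o(1)}$.

For $t\in T_k$, the last display and the first two bounds of Lemma~\ref{le:tan} give $|t|\le GC^k(1+|X|)^k\|t\|$. Since $\E(1+|X|)^{4k}\le(Ck)^{2k}$, we have $\E t^4\le N^{o(1)}\|t\|^4$. Finally $\Pr(|X|>\log N)=o(1/N)$, so the Cauchy--Schwarz inequality gives $\E[t^21\{|X|>R\}]=o(1)\|t\|^2$, uniformly in $t$. This proves R(e).
\end{proof}

\end{document}
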